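# Flooding Cycles: Exact Persistent Homology above the Landmark Scale in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods, such as subsampling and the Flood complex, make persistent homology (PH) affordable on large point clouds, but they perturb the birth and death times of even the most prominent features. We show how to avoid this error in $\mathbb R^3$. Let $X$ have a Delaunay triangulation with $N$ simplices, and let $L\subset X$ be landmarks at Hausdorff distance $\varepsilon$ from $X$. We give a randomized algorithm that computes *exactly* all bars $[a,b)$ of the Alpha filtration of $X$ with $b^2-a^2>\varepsilon^2$ in time
$$\tilde O\big(N+|L|^{2\omega}\big),$$
where $\omega<2.372$ is the matrix multiplication exponent. Neither the number of landmarks nor the number of bars multiplies $N$, and the second term is the worst-case bound for reducing the Flood complex itself. The output contains every bar longer than $\min\{\varepsilon,\varepsilon^2/2a\}$, with no smoothness or sampling assumption. Earlier exact bounds were $O(N^\omega)$, or about $N^2$ per bar. We also give an output-sensitive version and a version of polylogarithmic parallel depth. The proof attaches filtration values to the cycles of a landmark graph, and factors the linking pairing between Delaunay and Voronoi cycles through a space whose dimension is near-linear in the size of that graph.

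## 1 Introduction

The PH of a finite set $X\subset\mathbb R^d$ records how components, loops and voids appear and disappear in the union of growing balls around $X$ [20]. In three dimensions it is computed from the Alpha filtration of the Delaunay triangulation [18]. The number $N$ of simplices can be quadratic in $n=|X|$. However, it is $O(n)$ in expectation for random points in a ball [17], $O(n)$ for uniform samples of a fixed polyhedral surface [3], and $O(n\log n)$ for uniform samples of a generic smooth surface [4]. The triangulation can always be built in time near-linear in $N$ [10].

The asymptotic bottleneck is the next step. Degrees zero and two reduce to union-find [20], but the general bound in degree one is $O(N^\omega)$ [27]. Chen and Kerber [11] compute only the long bars, at a cost of about $N^2$ per bar. Nested dissection lowers the exponent to $2\omega/3$ for three-dimensional complexes with good separators [25], and Dey [13] obtains $O(N\log N)$ for height functions. We know of no published near-linear bound for the exact endpoints of even one degree-one bar of an Alpha filtration in $\mathbb R^3$, however long that bar is.

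The usual remedy is to choose landmarks $L\subset X$ and accept an error that depends on $\varepsilon=d_H(X,L)$. The Alpha filtration of $L$ has bottleneck error at most $\varepsilon$ [12], which leads to linear-time additive approximations [26]. On manifolds the error is quadratic in $\varepsilon$ at large radii [2].

Graf, Pellizzoni, Uray, Huber and Kwitt [22] proposed to keep the small complex and let the whole point cloud determine its filtration values. In their *Flood complex*, a Delaunay simplex of $L$ enters once the balls around $X$ cover it. They report better accuracy than subsampling and prove the error bound $2\varepsilon$ in the plane. Later work [23] proves the bound $\varepsilon$ in degrees $0$ and $d-1$, and quadratic bounds for birth times on manifolds. It also shows that no multiple of $\varepsilon$ bounds the error in degree one in $\mathbb R^3$, because spurious bars occur even for $L=X$; see also [9].

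This leaves a basic question. If we may spend near-linear time on the full data, and polynomial time only on the landmarks, how accurate can the diagram be?

**Contribution(s).** We show that in $\mathbb R^3$, with the full data represented by its Delaunay triangulation, the diagram can be exact above the resolution of the landmarks. We (1) prove in every dimension that the image of a cycle on the landmarks determines its homology class once the squared radius has grown by $\varepsilon^2$. Our main result (2) is an algorithm for $\mathbb R^3$ that finds all bars outlasting this delay in time $\tilde O(N+m^\omega)$, where $m\le|L|^2$ counts adjacent pairs of landmarks. We also (3) give output-sensitive and parallel versions.

## 2 Preliminaries

Throughout, $X\subset\mathbb R^d$ is finite, has at least $d+1$ points, and is in general position: no $d+1$ points lie on a hyperplane and no $d+2$ on a sphere. We write $B_r(x)$ for the closed ball and $X_r=\bigcup_{x\in X}B_r(x)$. A simplex $\sigma$ of the Delaunay triangulation $\mathrm{Del}(X)$ has a dual Voronoi face $V(\sigma)$ and the value
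$$\alpha(\sigma)=\min_{c\in V(\sigma)}\operatorname{dist}(c,X).$$
The Alpha complex is $\mathrm{Alpha}_r=\{\sigma:\alpha(\sigma)\le r\}$. Its underlying space lies in $X_r$, and the inclusion is a homotopy equivalence [18].

Homology has coefficients in a fixed finite field $\mathbb F$. The diagram $\mathrm{dgm}_j(X)$ is the multiset of bars $[a,b)$ of the module $r\mapsto H_j(X_r)$. For $a\le b$, the rank $\beta^{a,b}$ of $H_1(X_a)\to H_1(X_b)$ is the number of degree-one bars that contain $[a,b]$.

We work on a real RAM with random bits and put $N=|\mathrm{Del}(X)|$. The notation $\tilde O$ hides powers of $\log N$. *With high probability* (w.h.p.) means with probability at least $1-N^{-c}$, for any prescribed constant $c$. We fix a feasible matrix multiplication exponent $2<\omega<2.372$ [1].

## 3 Flooding cycles

**Definition 1.** A *landmark map* is a map $\ell:X\to L\subset X$ with $\|x-\ell(x)\|\le\varepsilon$ for all $x\in X$.

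- The *shadow* $\ell_\#z$ of a chain $z$ of $\mathrm{Del}(X)$ is its image under the induced simplicial map to the full simplex on $L$.
- The *landmark graph* $G_L$ has an edge $\ell(p)\ell(q)$ whenever $pq$ is a Delaunay edge with $\ell(p)\ne\ell(q)$. Its number of edges is $m\le\min\{N,\binom{|L|}2\}$.
- A bar $[a,b)$ is *resolved* if $b^2-a^2>\varepsilon^2$.

We regard $\ell$ as part of the input. Farthest point sampling produces the nearest-landmark map as a by-product, with $\varepsilon=d_H(X,L)$. This map also underlies the graph induced complex [15].

### 3.1 Intuition

In the Flood complex, a landmark cycle appears when its own straight simplices are covered. These simplices cut across the data, so the cycle can appear late. We let a landmark cycle appear as soon as it is the shadow of *some* cycle of $\mathrm{Alpha}_r$. This filters the cycle space of the landmarks by subspaces, and it need not come from a filtration of simplices.

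For example, a dense sample of the unit circle has one long loop. Its birth time has an error of order $|L|^{-1}$ under subsampling and $|L|^{-2}$ in the Flood complex [22]. Yet with only four evenly spaced landmarks, the loop casts a nonzero shadow from the moment it is born.

Death times are treated symmetrically. In $\mathbb R^3$, a loop is alive as long as some cycle outside $X_r$ links it. Such outside cycles are linear functionals on landmark cycles, so only a few of them matter.

### 3.2 Theoretical results

All proofs are in Appendix A. The first result holds in every dimension.

**Theorem 2.** *Let $z$ be a $j$-cycle of $\mathrm{Alpha}_a$ and let $b\ge\sqrt{a^2+\varepsilon^2}$. Then the linear realization of $\ell_\#z$ lies in $X_b$ and is homologous to $z$ there. For $j\ge1$, the diagram $\mathrm{dgm}_j(X)$ has at most $\binom{|L|-1}{j+1}$ resolved bars, and for $j=1$ it has at most $m$.*

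Our main result computes these bars.

**Theorem 3.** *Given $X\subset\mathbb R^3$ and a landmark map, the resolved bars of $X$ in all degrees, with their exact endpoints and multiplicities, can be computed w.h.p. in time*
$$\tilde O(N+m^\omega)\subseteq\tilde O\big(N+|L|^{2\omega}\big).$$

The time is $\tilde O(N)$ whenever $m\le N^{0.42}$. For the point clouds listed at the start of Section 1, it is therefore near-linear in $n$ for any set of at most $n^{0.21}$ landmarks. The bound does not depend on the spread of $X$ or on the shapes of the Delaunay simplices.

An unresolved bar satisfies $(b-a)^2\le(b-a)(b+a)\le\varepsilon^2$, which gives the following guarantee for the whole diagram.

**Corollary 4.** *The output of Theorem 3 is a sub-multiset of the true diagram, and every omitted bar $[a,b)$ has length at most $\min\{\varepsilon,\varepsilon^2/2a\}$. In particular, the bottleneck error is at most $\varepsilon/2$ in every degree.*

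If few bars are wanted, the dependence on $m$ becomes linear.

**Theorem 5.** *Let $X\subset\mathbb R^3$, a landmark map, and $W\ge1$ windows $[a',b']\subset[0,\infty)$ with $b'^2-a'^2\ge\varepsilon^2$ be given. The $k$ degree-one bars that contain at least one window can be computed exactly, w.h.p., in time*
$$\tilde O\big(N+m(k+1)(k+W)\big).$$

For $\delta\ge2\varepsilon$, the windows $[s\delta/2,(s+1)\delta/2]$ with integers $0\le s\le2\operatorname{diam}(X)/\delta$ catch every bar longer than $\delta$, and only bars longer than $\delta/2$. The case $L=X$, $\varepsilon=0$ is allowed, so Theorem 5 also reaches features of arbitrarily small size.

**Corollary 6.** *Given $\mathrm{Del}(X)$, its values $\alpha$ and a landmark map, the resolved degree-one bars of $X\subset\mathbb R^3$ can be computed w.h.p. on a randomized PRAM in depth $(\log N)^{O(1)}$ with work $\tilde O(N+m^{O(1)})$.*

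## 4 Computational aspects

From now on $d=3$. We consider degree one and assume $m\ge1$, since otherwise Theorem 2 leaves no bar to report.

### 4.1 Linking numbers

Let $G$ be the Delaunay graph. Let $G^*$ be the Voronoi graph in $S^3=\mathbb R^3\cup\{\infty\}$, in which all unbounded edges end at the vertex $\infty$. The edge $V(t)$ dual to a triangle $t$ has weight $\alpha(t)$. For a chain $z$ of $G$, let $\alpha(z)$ be the *largest* weight in its support. For a chain $w$ of $G^*$, let $\alpha(w)$ be the *smallest*.

For disjoint cycles $z\subset\mathbb R^3$ and $w\subset S^3$, the linking number $\mathrm{lk}(z,w)\in\mathbb F$ is the intersection number of $w$ with a compact 2-chain in $\mathbb R^3$ bounded by $z$. The next lemma is a form of Alexander duality; see [14] for an earlier algorithmic use of this pairing.

**Lemma 7.** *For $0\le a\le b$, the number $\beta^{a,b}$ is the rank of the linking pairing between cycles of $G$ supported on weights $\le a$ and cycles of $G^*$ supported on weights $>b$.*

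### 4.2 Compression to the landmarks

Linking numbers count crossings, and crossings among segments with a bounded number of directions reduce to orthogonal range counting. Delaunay and Voronoi edges have arbitrary directions and can be arbitrarily close to each other. Nevertheless, there is enough room to redraw them.

For a segment or ray $I$ and a point $o\in I$, define the double cone
$$K(I,o)=\bigcup_{y\in I}B_{\|y-o\|/\sqrt2}(y).$$
For $p,q\in X$, let $K_{pq}=K([p,q],\frac{p+q}2)$. For a Delaunay triangle $t$, let $K_t=K(V(t),o_t)$, where $o_t$ is the point of $V(t)$ closest to the vertices of $t$.

**Lemma 8.** *If $p,q\in X$ and $\|p-q\|/2<\alpha(t)$, then $K_{pq}\cap K_t=\emptyset$.*

This is in the spirit of the complementarity of Edelsbrunner's skin surfaces [19]. Combined with Theorem 2 and range trees [7], it yields the central step.

**Proposition 9.** *In time $\tilde O(N)$ one can compute a number $D=\tilde O(m)$ and linear maps $\Phi:C_1(G)\to\mathbb F^D$ and $\Psi:C_1(G^*)\to\mathbb F^D$ with two properties.*

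1. *The image of each edge has $O(\log^3N)$ nonzero entries.*
2. *For all cycles $z$ of $G$ and $w$ of $G^*$ with $\alpha(w)^2-\alpha(z)^2>\varepsilon^2$,*
$$\mathrm{lk}(z,w)=\langle\Phi z,\Psi w\rangle .$$

### 4.3 Short cycle bases

We apply $\Phi$ and $\Psi$ to cycle bases that respect the filtration. The fundamental cycles of a minimum spanning tree respect it, but their total length can be quadratic. In a multigraph with ordered edges, call an edge *closing* if its endpoints are connected by earlier edges.

**Lemma 10.** *Let a connected multigraph with at most $N$ ordered edges be given. In time $\tilde O(N)$ one can compute, w.h.p., a cycle $z_e$ for every closing edge $e$ such that $z_e-e$ is supported on edges earlier than $e$, and the supports have total size $O(N\log^3N)$.*

The proof runs the spanner algorithm of Baswana and Sen [6] at every scale of a spanning tree, and charges costs across scales as in [5]. By triangularity, the cycles $z_e$ with $e$ in an initial segment of the edges form a basis of the cycle space of that segment.

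Apply the lemma to $G$ in increasing order of weight and to $G^*$ in decreasing order, breaking ties arbitrarily. We obtain cycles $z_1,z_2,\dots$ and $w_1,w_2,\dots$ with values
$$a_i=\alpha(z_i),\quad a_1\le a_2\le\cdots,\qquad b_j=\alpha(w_j),\quad b_1\ge b_2\ge\cdots .$$
The vectors $A_i=\Phi z_i$ and $B_j=\Psi w_j$ have $\tilde O(N)$ nonzero entries in total.

### 4.4 Extracting the bars

Let $r(i,j)$ be the rank of the leading $i\times j$ block of a matrix. The increment $r(i,j)-r(i-1,j)\in\{0,1\}$ is nondecreasing in $j$, so
$$r(i,j)-r(i-1,j)-r(i,j-1)+r(i-1,j-1)\in\{0,1\}.$$
Call $(i,j)$ a *pivot* if this number is $1$. Then $r(i,j)$ counts the pivots in the block. The pivots form the rank profile matrix, which can be computed in time $O(D^\omega)$ for a matrix with $O(D)$ rows and columns [16].

**Lemma 11.** *Let $M_{ij}=\langle A_i,B_j\rangle$. The resolved degree-one bars are, with multiplicity, the intervals $[a_i,b_j)$ for the pivots $(i,j)$ of $M$ with $b_j^2-a_i^2>\varepsilon^2$.*

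We never form all of $M$. The *greedy basis* of a sequence of vectors is the set of indices whose vector is not in the span of the earlier ones.

**Lemma 12.** *The greedy basis of at most $N$ vectors in $\mathbb F^D$, with $Z$ nonzero entries in total, can be computed w.h.p. in time $\tilde O(N+Z+D^\omega)$.*

Bounds of this type are due to Storjohann and Yang [29]. We include a short proof that also parallelizes, based on the sampling argument of Karger, Klein and Tarjan [24].

The algorithm for Theorem 3 is as follows.

1. Compute $\mathrm{Del}(X)$, the maps $\Phi,\Psi$, and the vectors $A_i,B_j$.
2. Compute the greedy bases $I$ of $(A_i)$ and $J$ of $(B_j)$.
3. Form the submatrix $M[I,J]$ and find its pivots.
4. Report $[a_i,b_j)$ for each pivot with $b_j^2-a_i^2>\varepsilon^2$.

## 5 Discussion

The Flood complex suggests that a small object can inherit accurate filtration values from a large point cloud. Theorem 3 shows that in $\mathbb R^3$ it can inherit the exact values of all resolved bars. The landmarks decide which bars are reported and have no effect on their endpoints.

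There are three limitations. First, unlike the Flood complex, the algorithm needs the Delaunay triangulation of all of $X$, which is quadratic in the worst case. Second, the bounds hide several logarithmic factors. We have not implemented the algorithm and make no claim about its practical speed. Third, it relies on both homology and its Alexander dual being carried by graphs. In $\mathbb R^4$, Betti numbers of general complexes are already as hard as sparse matrix rank [21], so a higher-dimensional version would need a different idea.

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

[2] C. Arnal, D. Cohen-Steiner, V. Divol. Wasserstein convergence of Čech persistence diagrams for samplings of submanifolds. arXiv:2406.14919.

[3] D. Attali, J.-D. Boissonnat. A linear bound on the complexity of the Delaunay triangulation of points on polyhedral surfaces. *Discrete Comput. Geom.* 31, 2004.

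[4] D. Attali, J.-D. Boissonnat, A. Lieutier. Complexity of the Delaunay triangulation of points on surfaces: the smooth case. *SoCG*, 2003.

[5] B. Awerbuch, Y. Azar, Y. Bartal. On-line generalized Steiner problem. *Theoret. Comput. Sci.* 324, 2004.

[6] S. Baswana, S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures Algorithms* 30, 2007.

[7] J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM* 23, 1980.

[8] S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.

[9] M. Campos, W. Ott. Persistent homology of full Flood complexes. arXiv:2612.05455.

[10] T. Chan, J. Snoeyink, C.-K. Yap. Primal dividing and dual pruning: output-sensitive construction of four-dimensional polytopes and three-dimensional Voronoi diagrams. *Discrete Comput. Geom.* 18, 1997.

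[11] C. Chen, M. Kerber. An output-sensitive algorithm for persistent homology. *Comput. Geom.* 46, 2013.

[12] D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.

[13] T. K. Dey. Computing height persistence and homology generators in $\mathbb R^3$ efficiently. arXiv:1807.03655.

[14] T. K. Dey, F. Fan, Y. Wang. An efficient computation of handle and tunnel loops via Reeb graphs. *ACM Trans. Graph.* 32, 2013.

[15] T. K. Dey, F. Fan, Y. Wang. Graph induced complex on point data. *SoCG*, 2013.

[16] J.-G. Dumas, C. Pernet, Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. *J. Symbolic Comput.* 83, 2017.

[17] R. Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom.* 6, 1991.

[18] H. Edelsbrunner. The union of balls and its dual shape. *Discrete Comput. Geom.* 13, 1995.

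[19] H. Edelsbrunner. Deformable smooth surface design. *Discrete Comput. Geom.* 21, 1999.

[20] H. Edelsbrunner, D. Letscher, A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.* 28, 2002.

[21] H. Edelsbrunner, S. Parsa. On the computational complexity of Betti numbers: reductions from matrix rank. *SODA*, 2014.

[22] F. Graf, P. Pellizzoni, M. Uray, S. Huber, R. Kwitt. The Flood complex: large-scale persistent homology on millions of points. arXiv:2509.22432.

[23] The Flood complex: sharper guarantees and faster computation. arXiv:2612.22594.

[24] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.

[25] M. Kerber, D. Sheehy, P. Škraba. Persistent homology and nested dissection. *SODA*, 2016.

[26] B. Kolbe, T. Mayr. Persistence meets resistance: doubling down on hardness. arXiv:2608.27269.

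[27] N. Milosavljević, D. Morozov, P. Škraba. Zigzag persistent homology in matrix multiplication time. *SoCG*, 2011.

[28] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica* 7, 1987.

[29] A. Storjohann, S. Yang. Linear independence oracles and applications to rectangular and low rank linear systems, *ISSAC*, 2014; and A relaxed algorithm for online matrix inversion, *ISSAC*, 2015.

[30] R. Tarjan, U. Vishkin. An efficient parallel biconnectivity algorithm. *SIAM J. Comput.* 14, 1985.

---

# Supplementary Material

## A Theory

### A.1 Background tools

Let $y=\sum_i\lambda_ip_i$ be a convex combination of points of $X$. For every $c\in\mathbb R^d$,
$$\operatorname{dist}(c,X)^2\le\sum_i\lambda_i\|c-p_i\|^2=\|c-y\|^2+\sum_i\lambda_i\|y-p_i\|^2. \tag{1}$$
Suppose the $p_i$ are the vertices of a Delaunay simplex $\sigma$. Some point is at distance $\alpha(\sigma)$ from all of them. Using it as $c$ in the identity shows that the last sum is at most $\alpha(\sigma)^2$. Hence
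$$\operatorname{conv}(\sigma)+B_\varepsilon(0)\subset X_b\qquad\text{whenever } b\ge\sqrt{\alpha(\sigma)^2+\varepsilon^2}. \tag{2}$$

### A.2 Proofs of the geometric statements

#### Proof of Theorem 2

Extend $\ell$ linearly over each simplex of $\mathrm{Alpha}_a$. This map moves every point by at most $\varepsilon$. By (2), the straight-line homotopy from the inclusion to this map stays in $X_b$. The map is the simplicial map induced by $\ell$ followed by linear realization, so the first claim follows.

Fix an interval decomposition of the degree-$j$ module. Let $[a_s,b_s)$, $s=1,\dots,k$, be its resolved bars, ordered by birth. Let $z_s$ be a cycle of $\mathrm{Alpha}_{a_s}$ that generates the $s$-th summand.

Suppose that $z=\sum_{s\le t}c_sz_s$ has zero shadow and $c_t\ne0$. By the first claim, $z$ bounds in $X_b$ for $b=\sqrt{a_t^2+\varepsilon^2}$. But $a_t\le b<b_t$, so the class of $z$ in $H_j(X_b)$ has a nonzero component in the $t$-th summand. This is a contradiction, and the shadows $\ell_\#z_s$ are linearly independent.

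These shadows lie in the space of $j$-cycles of the full simplex on $L$, which has dimension $\binom{|L|-1}{j+1}$. For $j=1$ they are supported on the $m$ edges of $G_L$. ∎

#### Proof of Lemma 7

Neither side changes when $b$ is increased slightly, so assume that $b$ is not a value of $\alpha$. Put $U=S^3\setminus X_b$. The set $X_b$ is compact and semialgebraic, so by Alexander duality the linking pairing $H_1(X_b)\times H_1(U)\to\mathbb F$ is nondegenerate. The cycles of $G$ with weights $\le a$ generate $H_1(X_a)$. It therefore suffices to show that the cycles of $G^*$ with weights $>b$ generate $H_1(U)$.

The relative interiors of the Voronoi faces, together with $\infty$, are the cells of a CW structure on $S^3$. Since $\alpha$ is monotone,
$$Y=\{\infty\}\cup\bigcup_{\alpha(\sigma)>b}V(\sigma)$$
is a subcomplex. It lies in $U$, and its edges are the edges of $G^*$ with weight $>b$. We show that $U$ deformation retracts onto $Y$.

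Let $V=V(\sigma)$ have positive dimension and $\alpha(\sigma)<b$. For $p\in\sigma$, the set $V\cap X_b=V\cap B_b(p)$ is convex and contains a point $o$ of the relative interior of $V$. The function
$$g(x)=\inf\{t>0:o+(x-o)/t\in V\}$$
is continuous on $V$, takes values in $[0,1]$, and equals $1$ exactly on the relative boundary. For $x\in V\setminus X_b$ and $s\in[0,1]$, put
$$h_s(x)=o+\frac{x-o}{1-s+s\,g(x)},$$
read as $\infty$ when the denominator vanishes. Put $h_s(\infty)=\infty$.

Points move radially away from $o$. So they stay outside the convex set $V\cap X_b$, and $h$ is continuous at $\infty$. The homotopy fixes the relative boundary of $V$, and $h_1$ maps into that boundary or to $\infty$.

Apply these homotopies to all such faces of dimension $3$, then $2$, then $1$. Voronoi vertices with value below $b$ are not in $U$, so the result is $Y$. ∎

#### Proof of Lemma 8

Let $o=(p+q)/2$ and $\rho=\|p-q\|/2$. Take $y\in[p,q]$ and $c\in V(t)$. The identity in (1), applied at the point $o$, shows that its last sum equals $\rho^2-\|y-o\|^2$. Thus
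$$\operatorname{dist}(c,X)^2\le\|c-y\|^2+\rho^2-\|y-o\|^2 .$$
Let $v$ be a vertex of $t$. Since $o_t$ is the projection of $v$ onto the convex set $V(t)$,
$$\operatorname{dist}(c,X)^2=\|c-v\|^2\ge\alpha(t)^2+\|c-o_t\|^2 .$$
As $\alpha(t)>\rho$, these two inequalities give
$$\|c-y\|^2>\|y-o\|^2+\|c-o_t\|^2\ge\left(\frac{\|y-o\|}{\sqrt2}+\frac{\|c-o_t\|}{\sqrt2}\right)^2 .$$
So the ball of $K_{pq}$ centered at $y$ misses the ball of $K_t$ centered at $c$. ∎

#### Proof of Proposition 9

The constructions below do not depend on $z$ or $w$. To verify them, fix cycles with $a=\alpha(z)$, $b=\alpha(w)$ and $b^2>a^2+\varepsilon^2$.

**Step 1: reduction to $3m$ segments.** For each edge $xx'$ of $G_L$, choose a Delaunay edge $pq$ of least weight with $\ell(p)=x$ and $\ell(q)=x'$. Let $\gamma_{xx'}$ be the polygonal path $x,p,q,x'$. Let $\tilde z$ be obtained from $\ell_\#z$ by replacing each edge $xx'$ with $\gamma_{xx'}$.

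Put $b'=\sqrt{a^2+\varepsilon^2}<b$. The cycle $w$ misses $X_{b'}$, and $z$ is homologous to $\ell_\#z$ in $X_{b'}$ by Theorem 2. If $xx'$ occurs in $\ell_\#z$, its chosen edge $pq$ has weight at most $a$. The set $[p,q]+B_\varepsilon(0)$ is convex, contains both $[x,x']$ and $\gamma_{xx'}$, and lies in $X_{b'}$ by (2). Hence $z$ and $\tilde z$ are homologous in $X_{b'}$, and
$$\mathrm{lk}(z,w)=\mathrm{lk}(\tilde z,w).$$
Every segment used in $\tilde z$ has its endpoints in $X$ and half-length at most $\max\{a,\varepsilon/2\}<b$.

**Step 2: reduction to fourteen directions.** Let $\mathcal U$ consist of the six vectors $\pm e_i$ and the eight vectors $(\pm1,\pm1,\pm1)$. A unit vector $v$ satisfies $\|v\|_\infty\|v\|_1\ge1$, so
$$\max\{\|v\|_\infty,\|v\|_1/\sqrt3\}\ge3^{-1/4}>1/\sqrt2 .$$
Thus every $v\ne0$ makes an angle below $45^\circ$ with some $u\in\mathcal U$. Its orthogonal projection $v'$ onto $\mathbb Ru$ satisfies $\|v-v'\|\le\|v\|/\sqrt2$.

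Split each of the at most $3m$ segments at its midpoint, and each Voronoi edge $V(t)$ at $o_t$. Each piece starts at the apex $o$ of its double cone. We redraw it as follows.

- A piece $[o,o+v]$ is replaced by the segment from $o$ to $o+v'$, followed by at most three axis-parallel segments that reach $o+v$ by correcting one coordinate at a time. The latter stay in $B_{\|v\|/\sqrt2}(o+v)$. Both paths lie in the convex hull of $o$ and this ball, which is one half of the double cone.
- A piece $o+\mathbb R_{\ge0}v$ is replaced by $o+\mathbb R_{\ge0}v'$. The planar sector between the two rays lies in the corresponding half, which is a convex cone.

Let $\hat z$ and $\hat w$ be the redrawn versions of $\tilde z$ and $w$. Then $\hat z$ is homologous to $\tilde z$ in the union of the double cones of its segments. Likewise, $\hat w$ is homologous to $w$ in the union of $\{\infty\}$ and the double cones of its edges. These two unions are disjoint by Lemma 8. Therefore
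$$\mathrm{lk}(z,w)=\mathrm{lk}(\hat z,\hat w).$$

**Step 3: a dominance formula.** Write $R(p,u)=p+\mathbb R_{\ge0}u$ for an oriented ray. A segment from $p$ to $p'$ with direction $u$ equals $R(p,u)-R(p',u)$. Each path $\gamma_{xx'}$ and each Voronoi edge has thus become a signed sum of $O(1)$ rays with directions in $\mathcal U$. Summing these gives
$$\hat z=\sum x_{p,u}R(p,u),\qquad \hat w=\sum y_{q,u'}R(q,u').$$
All the points $p$ belong to a set $P$ of size $O(m)$ that is independent of $z$.

Fix a vector $\nu$ outside all planes spanned by two vectors of $\mathcal U$. Fix a vector $\eta$ outside all planes spanned by two vectors of $\mathcal U\cup\{\nu\}$. Translate $\hat w$ by $\tau\eta$ for a sufficiently small $\tau>0$. This does not change the linking number.

Let $F$ be a compact 2-chain bounded by $\hat z$. The cylinder $\hat z+[0,T]\nu$, capped by $F+T\nu$, is also bounded by $\hat z$. No ray of $\hat w$ is parallel to $\nu$, so the cap misses $\hat w+\tau\eta$ for large $T$. Hence the linking number is the intersection number of $\hat w+\tau\eta$ with
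$$\sum x_{p,u}\big(R(p,u)+\mathbb R_{\ge0}\nu\big).$$

The ray $R(q+\tau\eta,u')$ meets the sector $R(p,u)+\mathbb R_{\ge0}\nu$ exactly when
$$q+\tau\eta-p\in\operatorname{cone}(u,-u',\nu).$$
By the choice of $\eta$, for small $\tau$ this never happens if $u$ and $u'$ are parallel. Otherwise the vector is never on the boundary of the cone, so all intersections are transversal and interior. With a suitable global orientation,
$$\mathrm{lk}(z,w)=\sum_{u\nparallel u'}\operatorname{sgn}\det(u,\nu,u')\sum_{p\prec_{u,u'}q}x_{p,u}\,y_{q,u'}. \tag{3}$$
Here $p\prec_{u,u'}q$ means that, in the basis $(u,-u',\nu)$, each coordinate of $p$ is less than the corresponding coordinate of $q+\tau\eta$. The number $\tau$ is never computed. Each condition is a strict or weak comparison of $p$ with $q$, according to the sign of that coordinate of $\eta$.

**Step 4: the maps.** Fix a nonparallel pair $(u,u')$. Sort $P$ by each of the three coordinates. This gives every $p\in P$ a rank vector in $\{0,\dots,2^h-1\}^3$, where $h=\lceil\log_2|P|\rceil$. Call a product of three dyadic subintervals of this range a *dyadic box*. Each rank vector lies in $(h+1)^3$ dyadic boxes.

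Given $q$, three binary searches yield $n_1,n_2,n_3$ such that $p\prec_{u,u'}q$ exactly when the rank vector of $p$ lies in $\prod_i[0,n_i)$. Partition this product into $O((h+1)^3)$ dyadic boxes.

Index the coordinates of $\mathbb F^D$ by the triples $(u,u',Q)$ for which the dyadic box $Q$ contains some rank vector. Then $D=O(|P|(h+1)^3)=\tilde O(m)$. We map rays to vectors as follows.

- A ray $R(p,u)$ from a path $\gamma_{xx'}$ gets the entry $\operatorname{sgn}\det(u,\nu,u')$ at every $(u,u',Q)$ such that $Q$ contains the rank vector of $p$.
- A ray $R(q,u')$ from a Voronoi edge gets the entry $1$ at every coordinate $(u,u',Q)$ such that $Q$ belongs to the partition for $q$.

For a Delaunay edge $pq$, let $\Phi(pq)$ be the signed sum of these vectors over the rays of $\gamma_{\ell(p)\ell(q)}$, or zero if $\ell(p)=\ell(q)$. Define $\Psi$ on a Voronoi edge as the signed sum over its rays. Then $\langle\Phi z,\Psi w\rangle$ is the right-hand side of (3). The image of each edge has $O(\log^3N)$ nonzero entries and is found in polylogarithmic time from a sorted list of the triples. ∎

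### A.3 Proofs of the combinatorial statements

#### Proof of Lemma 10

**Claim.** *In a multigraph with $h=O(N)$ nodes and at most $N$ ordered edges, one can in time $\tilde O(N)$ mark an expected $O(h\log N)$ edges, and join the endpoints of every unmarked edge by a walk of $O(\log N)$ earlier edges.*

Loops receive the empty walk. All other edges start out *active*. Put $H=\lceil\log_2h\rceil$. Let $C_0$ be the set of all nodes. For $i<H$, let $C_{i+1}$ keep each element of $C_i$ independently with probability $1/2$. Let $C_{H+1}=\emptyset$.

We run rounds $i=0,\dots,H$ with the following invariant. Every node $v$ with an active edge has a center $c_i(v)\in C_i$ and a stored walk to it. This walk has at most $i$ edges, all earlier than every active edge at $v$. Initially $c_0(v)=v$.

In round $i$, every node $v$ scans its active edges $vu$ in increasing order. It stops after the first edge with $c_i(u)\in C_{i+1}$, or when it runs out of edges. Each scanned edge $vu$ is treated in one of two ways.

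- If $v$ scanned an earlier edge $vu'$ in this round with $c_i(u')=c_i(u)$, we use the walk $v\to u'\to c_i(u)\to u$. It has at most $2i+1$ edges, and all are earlier than $vu$ by the invariant.
- Otherwise we mark $vu$.

If $v$ stopped at $vu$ with $c_i(u)\in C_{i+1}$, put $c_{i+1}(v)=c_i(u)$ and store $vu$ followed by the round-$i$ walk of $u$. At the end of the round, all scanned edges become inactive. A node that still has an active edge stopped at an earlier one, so the invariant is preserved. No edge is active after round $H$.

In a round $i<H$, a node marks one edge per distinct center until it meets a sampled center. This is at most $2$ edges in expectation. In round $H$ it marks at most $|C_H|$ edges, and $\mathbb E|C_H|\le1$. This proves the claim.

The non-closing edges form a spanning tree $T$, whose Euler tour has at most $2N$ steps. Let $s=1,2,4,\dots$ run up to the first power of two that is at least $2N$. Cut the tour into $O(N/s)$ pieces of at most $s$ steps, and assign every vertex to a piece that visits it. Two vertices in the same piece are joined by at most $s$ steps of the tour.

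For each $s$, apply the claim to the multigraph whose nodes are the pieces and whose edges are the closing edges. At the last scale all edges are loops and hence unmarked.

For a closing edge $e$, take the least $s$ at which it is unmarked. Join $e$ and the edges of its walk by parts of the tour. This gives a closed walk of length $O(s\log N)$ that uses $e$ once, and otherwise only tree edges and earlier closing edges. Let $z_e$ be its chain.

A cycle is determined by its coefficients outside $T$. So $z_e$ is the fundamental cycle of $e$ plus a combination of fundamental cycles of earlier closing edges. The fundamental cycle of a closing edge consists of that edge and earlier ones. Thus, after cancellation, $z_e-e$ is supported on edges earlier than $e$.

An edge treated at scale $s>1$ was marked at scale $s/2$. The expected total length is therefore
$$O(N\log N)+\sum_sO(s\log N)\cdot O\big((N/s)\log N\big)=O(N\log^3N).$$
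The total length can be computed before the walks are written out. By Markov's inequality, w.h.p. one of $O(\log N)$ independent attempts stays within twice this bound. ∎

#### Proof of Lemma 11

Let $b\ge\sqrt{a^2+\varepsilon^2}$. The rows with $a_i\le a$ and the columns with $b_j>b$ form a leading block of $M$. By Proposition 9, its entries are the numbers $\mathrm{lk}(z_i,w_j)$. These $z_i$ and $w_j$ are bases of the two cycle spaces in Lemma 7, so
$$\beta^{a,b}=\#\{\text{pivots }(i,j):a_i\le a,\ b_j>b\}. \tag{4}$$

All degree-one bars have positive birth and finite death, and all $a_i$ are positive. Now let $a,b>0$ satisfy $b^2-a^2>\varepsilon^2$. For small $\tau>0$, the multiplicity of $[a,b)$ is
$$\beta^{a,b-\tau}-\beta^{a-\tau,b-\tau}-\beta^{a,b}+\beta^{a-\tau,b}.$$
Equation (4) applies to all four terms. The expression therefore counts the pivots with $a_i=a$ and $b_j=b$. ∎

#### Proof of Lemma 12

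The rows of a matrix that contain a pivot form the greedy basis of its rows. By adding $D$ vectors at a time and using [16], we can find the greedy basis of $c$ vectors in time $O((1+c/D)D^\omega)$. Call this the *dense routine*.

Let the vectors be $v_i$, $i\in S_0$. Let $S_{t+1}$ keep each element of $S_t$ independently with probability $1/2$, up to level $H=\lceil\log_2N\rceil$. We solve $S_H$, of expected size at most $1$, by the dense routine. We then descend one level at a time.

Suppose the greedy basis $g_1<\dots<g_r$ of $S_{t+1}$ is known. Call $i\in S_t$ a *candidate* if
$$v_i\notin\operatorname{span}\{v_g:g\in S_{t+1},\ g<i\}.$$
The candidates contain the greedy basis of $S_t$, so the dense routine applied to them returns it.

To count candidates, reveal the coins that define $S_{t+1}$ in increasing order. Whether $i$ is a candidate is decided before its own coin is revealed. Every candidate that is kept raises the rank of the sample. Hence the expected number of candidates is at most $2D$.

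To find the candidates, extend $v_{g_1},\dots,v_{g_r}$ to a basis of $\mathbb F^D$ and compute the dual basis $f_1,\dots,f_D$. This takes time $O(D^\omega)$. Choose $\xi_1,\dots,\xi_D\in\mathbb F$ independently and uniformly, and compute all the functionals
$$\varphi_s=\sum_{j>s}\xi_jf_j,\qquad 0\le s\le r,$$
in time $O(D^2)$. Suppose exactly $s$ of the indices $g_1,\dots,g_r$ are less than $i$. Then $\varphi_s(v_i)$ is zero if $i$ is not a candidate, and is uniform in $\mathbb F$ if it is. Evaluating it for all $i$ costs $O(N+Z)$. After $O(\log N)$ repetitions, all candidates are identified w.h.p.

With error-free tests, the expected total time is $\tilde O(N+Z+D^\omega)$. We stop at twice this bound and restart, at most $O(\log N)$ times. W.h.p. no test errs and some attempt finishes. ∎

### A.4 Proofs of the algorithmic results

#### Proof of Theorem 3

The triangulation is computed in time $O(N\log^2N)$ [10]. Each value $\alpha(\sigma)$ is zero for a vertex, and otherwise is a distance to a point, segment, ray or convex polygon. So all values are found in time $O(N)$. The full diagrams in degrees zero and two are computed by union-find on $G$ and $G^*$ in time $O(N\log N)$ [20]. Higher degrees are empty.

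For degree one, Proposition 9 and Lemma 10 give all vectors $A_i$ and $B_j$ in time $\tilde O(N)$. Lemma 12 gives their greedy bases $I$ and $J$, each of size at most $D$, in time $\tilde O(N+D^\omega)$.

Every row of $M$ outside $I$ is a combination of earlier rows in $I$. Every column outside $J$ is a combination of earlier columns in $J$. Thus each leading block of $M$ has the same rank as its intersection with $I\times J$. It follows that $M$ and $M[I,J]$ have the same pivots, in the original indices.

One matrix product yields $M[I,J]$, and [16] yields its pivots, both in time $O(D^\omega)=\tilde O(m^\omega)$. By Lemma 11, these pivots give exactly the resolved bars. ∎

#### Proof of Theorem 5

Every bar that contains a window is resolved. By Lemma 11, we must find the pivots of $M$ in
$$S=\{(i,j):a_i\le a'\text{ and }b_j>b'\text{ for some window }[a',b']\}.$$
This set has the form $\{(i,j):j\le\lambda_i\}$, where $\lambda_i$ is nonincreasing and takes at most $W+1$ values.

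**One elimination step.** Suppose $R_{ij}$ is the only nonzero entry in the leading $i\times j$ block of a matrix $R$. Put
$$R'=R-R_{\bullet j}R_{i\bullet}/R_{ij}.$$
Column $j$ of $R$ vanishes above row $i$, and row $i$ vanishes to the left of column $j$. So leading blocks that do not contain $(i,j)$ are unchanged. On a block that contains $(i,j)$, this is a step of Gaussian elimination, which lowers the rank by exactly one. Hence the pivots of $R$ are $(i,j)$ and the pivots of $R'$.

**The scan.** Start with $R=M$ and visit the rows in order. We keep the invariant that all visited rows of $R$ vanish on $S$. If row $i$ does not vanish on $S$, let $j\le\lambda_i$ be its first nonzero column. The leading $i\times j$ block lies in $S$, so the elimination step applies. It reports the pivot $(i,j)$, clears row $i$, and leaves earlier rows unchanged. At the end $R$ vanishes on $S$, so all $k$ pivots in $S$ have been reported.

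**Implementation.** We store at most $k$ pairs $p_s,q_s\in\mathbb F^D$ such that
$$R_{ij}=\langle A_i,B_j\rangle-\sum_s\langle A_i,q_s\rangle\langle p_s,B_j\rangle .$$
An elimination at $(i,j)$ appends the pair
$$p=A_i-\sum_s\langle A_i,q_s\rangle p_s,\qquad q=\Big(B_j-\sum_s\langle p_s,B_j\rangle q_s\Big)\Big/R_{ij},$$
at cost $O(D(k+1))$.

As in [29], we test for zero with random combinations. Choose $\xi_j\in\mathbb F$ independently and uniformly, and put $g(\lambda)=\sum_{j\le\lambda}\xi_jB_j$. For each coordinate, store the partial sums at the indices $j$ where $B_j$ is nonzero in that coordinate. This takes time $\tilde O(N)$, after which any $g(\lambda)$ can be retrieved in time $\tilde O(D)$.

For the current $\lambda=\lambda_i$, maintain
$$\varphi=g(\lambda)-\sum_s\langle p_s,g(\lambda)\rangle q_s,\qquad\text{so that}\qquad\langle A_i,\varphi\rangle=\sum_{j\le\lambda}\xi_jR_{ij}.$$
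The vector $\varphi$ is recomputed only when $\lambda$ changes or a pivot is found. This happens $O(k+W)$ times and costs $\tilde O(D(k+1))$ each time. Testing row $i$ costs time proportional to the number of nonzero entries of $A_i$, for a total of $\tilde O(N)$. If the test is nonzero, we compute $p$ and locate the first nonzero column by binary search, using
$$\langle p,g(j)\rangle=\sum_{j'\le j}\xi_{j'}R_{ij'}.$$

We run every test with $O(\log N)$ independent copies of $\xi$, and declare a prefix of a row to be zero only if all copies give zero. The $\tilde O(N)$ prefixes tested in an error-free run do not depend on $\xi$. Each copy detects a nonzero prefix with probability at least $1/2$. By a union bound, the algorithm follows the error-free run w.h.p. Since $D=\tilde O(m)$, the total time is $\tilde O(N+m(k+1)(k+W))$. ∎

#### Proof of Corollary 6

We check the degree-one steps of Theorem 3. Proposition 9 uses sorting and independent polylogarithmic computations for each edge.

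In Lemma 10, the tree $T$ is the minimum spanning tree for the given order, so Borůvka's algorithm finds it in $O(\log N)$ rounds. Its Euler tour is computed as in [30]. Each round of the claim is carried out by sorting and prefix operations on adjacency lists. The same primitives write out the walks and add up the vectors $A_i$ and $B_j$. All of this has polylogarithmic depth and work $\tilde O(N)$.

Lemma 12 has $O(\log N)$ levels, and its sparse tests can be evaluated for all $i$ simultaneously. We discard an attempt that has more than a sufficiently large multiple of $D\log N$ candidates in total. By Markov's inequality, w.h.p. one of $O(\log N)$ attempts is kept.

The remaining operations involve dense matrices of order $\tilde O(m)$. Greedy bases, basis extensions and pivots are read off from the ranks of all leading blocks. Ranks and inverses over any field can be computed in polylogarithmic depth with polynomial work [8, 28]. This contributes work $\tilde O(m^{O(1)})$. ∎
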